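\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Law}{Law}

\title{Monge-Kantorovich Optimal Transport Through Extended Tolls:\\
Conditions for Uniqueness of Flows and Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transport of least kinetic energy through tolls that limit the flow-rate. Dong, Stephanovitch and Georgiou established uniqueness for a point toll on the line and left open the case where the toll is a curve or a surface. We prove two uniqueness results in $\R^n$, assuming that a plan of finite cost exists. First, for one toll of arbitrary shape and finite capacity, at which each particle is counted once, all optimal plans generate the same flow, provided both marginals vanish on Lipschitz hypersurfaces. Second, we consider finite networks of $C^1$ hypersurface tolls with integrable rate bounds, where the tolls are crossed transversally in a fixed direction and do not obstruct the lines of sight between consecutive stations. Here the optimal plan is unique and of Monge type if the initial marginal vanishes on Lipschitz hypersurfaces. If every route clears a toll, uniqueness persists for singular marginals, unless both have a part that lies on a hypersurface and is spread along straight lines. For a straight toll in the plane, we determine exactly which initial marginals, compactly supported on one side of the toll, give uniqueness for all targets on the other side and all integrable rate bounds.
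\end{abstract}

\noindent\textbf{Key words:} Optimal mass transport, Flow-rate constraints, Multi-marginal transport, Monge maps, Singular measures.

\section{Introduction}\label{sec:intro}

Optimal Mass Transport (OMT) asks for the cheapest way to rearrange one distribution of mass into another. For the quadratic cost, the theorem of Brenier and McCann states that the optimal plan is unique, and is induced by a map, when the initial distribution gives no mass to hypersurfaces \cite{mccann,villani}. In that theory nothing limits the amount of mass that passes a given place per unit time. Such limits matter for traffic at a border, for a crowd in a doorway and for fluid at a membrane.

Several kinds of capacity constraint have been added to OMT. Bounds on the density of the coupling are treated in \cite{korman}, bounds on an intermediate ``pivot'' measure in \cite{buttazzo}, and membranes that penalize the flux in \cite{gladbach}. A hard bound on the flow-rate through a point of $\R$ was introduced in \cite{toll}. Dong, Stephanovitch and Georgiou \cite{source} recast it as a multi-marginal problem, with the crossing time as an extra variable. Their main result \cite[Proposition 2]{source} concerns two boundedly supported measures on opposite sides of one toll in $\R$: the optimal plan is unique and is a graph over the crossing time. Dong, Johansson and Karlsson \cite{djk} have since given uniqueness results for line graphs with prescribed departure and arrival rates. In these three works the tolls are points. Tolls that are curves or surfaces are posed as open in \cite[Section 1]{toll} and \cite[Remark 1]{source}, and the choice of which mass clears which toll is raised in \cite[Section 4]{source}.

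The present work addresses both questions, for problems that admit a plan of finite cost. For the model of \cite[Remark 1]{source} we show that the optimal \emph{flow} is unique for every toll set, provided both marginals vanish on Lipschitz hypersurfaces (Proposition~\ref{prop:flow}). The plan need not be unique in this generality. We then treat networks of hypersurface tolls with free choice of route, under a transversality and a visibility condition (Proposition~\ref{prop:plan}). There, any one crossing determines the whole journey of a particle. When every route clears a toll, the \emph{plan} is unique as soon as one marginal is ``unruled''. This class contains all absolutely continuous measures, all discrete measures, all measures on strictly convex surfaces and all measures on $\R$. Thus the theorem of \cite{source} is the case $n=1$ with one toll. In the plane the condition cannot be weakened (Proposition~\ref{prop:sharp}).

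The usual route to uniqueness is a twist condition together with an absolutely continuous marginal, as in \cite[Remark 2.4]{buttazzo}. The former fails for general tolls, and the latter is absent for singular marginals. We examine instead the places and times at which capacity is left unused. For general tolls, counting each particle at the first such opportunity removes the ambiguity without changing any trajectory. For singular marginals, two optimal plans can differ only on particles that never change velocity, and this forces both marginals to be spread along straight lines.

Section~\ref{sec:general} sets up the problems and treats a toll of arbitrary shape. Section~\ref{sec:network} treats networks. Section~\ref{sec:cases} contains examples and the converse in the plane, and Section~\ref{sec:conclusion} records what remains open.

\section{Monge-Kantorovich transport through extended tolls}\label{sec:general}

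Transport takes place over $[0,t_f]$, between Borel probability measures $\mu,\nu$ on $\R^n$. An \emph{event} is a pair $e=(t,z)$ of a time and a place. We identify an origin $x$ with $(0,x)$ and a destination $y$ with $(t_f,y)$. A \emph{leg} is a pair of events $e=(t,z)$, $e'=(t',z')$ with $t<t'$. It is traversed at the constant velocity $v=(z'-z)/(t'-t)$, at the cost
\[
c(e,e')=\frac{\|z'-z\|^2}{t'-t}.
\]
We set $c=+\infty$ when $t'\le t$. For events with increasing times, strict convexity gives
\begin{equation}\label{eq:triangle}
c(e,e'')\le c(e,e')+c(e',e''),
\end{equation}
with equality exactly when the two legs on the right have the same velocity.

\begin{problem}[One toll]\label{prob:one}
Given a finite measure $\kappa$ on $(0,t_f)\times\R^n$, minimize
\[
\int\big(c(x,e)+c(e,y)\big)\,\pi(dx,de,dy)
\]
over probability measures $\pi$ with $x$-marginal $\mu$, $y$-marginal $\nu$, and $e$-marginal $\sigma\le\kappa$.
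\end{problem}

The problem of \cite[Remark 1]{source} is the case $\kappa=r\,dt\otimes\mathcal H$, where $\mathcal H$ is the normalized Hausdorff measure of the toll set.

To allow several tolls and a choice of route, consider a finite directed graph. Each vertex $i$, called a \emph{station}, carries a Borel set $S_i\subset\R^n$ and is a source, a toll or a sink. Sources have no incoming edges, are pairwise disjoint, and together carry $\mu$. Sinks have no outgoing edges, are pairwise disjoint, and together carry $\nu$. Two tolls joined by an edge are disjoint. The set $E_i$ of events at station $i$ is $\{0\}\times S_i$ for a source, $(0,t_f)\times S_i$ for a toll, and $\{t_f\}\times S_i$ for a sink. Events are always labeled by their station.

An \emph{itinerary} is a finite sequence $\omega=(x=e_0,e_1,\dots,e_{m+1}=y)$ of events with strictly increasing times, whose stations form a directed walk from a source to a sink. Its cost is $C(\omega)=\sum_jc(e_j,e_{j+1})$. We write $X_s$ for its position at time $s$ and $\dot X_s$ for the right derivative. The space $\Omega$ of itineraries is topologized as a disjoint union over the walks. For a measure $\pi$ on $\Omega$, the \emph{crossing measure} of toll $i$ is
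\[
\sigma_i(B)=\int\#\{j: e_j\in B\}\,\pi(d\omega),\qquad B\subset E_i.
\]

\begin{problem}[Network]\label{prob:net}
Given a finite measure $\kappa_i$ on $E_i$ for each toll $i$, minimize $\int C\,d\pi$ over probability measures $\pi$ on $\Omega$ with $x$-marginal $\mu$, $y$-marginal $\nu$, and $\sigma_i\le\kappa_i$ for every toll.
\end{problem}

Problem~\ref{prob:one} is the case of three stations in series, each equal to $\R^n$. A problem is \emph{feasible} if it has an admissible plan of finite cost. For instance, Problem~\ref{prob:one} with $\kappa=r\,dt\otimes\mathcal H$ is feasible if $rt_f>1$ and $\mu,\nu,\mathcal H$ have finite second moments. To see this, take $x,t,z,y$ independent, with $t$ uniform on an interval of length $1/r$ centered at $t_f/2$.

\begin{proposition}[Existence]\label{prop:exist}
If Problem~\ref{prob:net} is feasible, it has a minimizer.
\end{proposition}

\begin{proof}
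Enlarge $\Omega$ by dropping the requirement that times increase. Since consecutive tolls are disjoint, $C$ is lower semicontinuous on the larger space, and it is infinite on the added sequences.

Under any admissible plan the expected number of crossings is at most $\sum_i\kappa_i(E_i)$. The probability of a crossing of toll $i$ outside a compact set $K\subset E_i$ is at most $\kappa_i(E_i\setminus K)$. The laws of $x$ and $y$ are fixed. By inner regularity, the admissible plans are therefore tight. The constraints pass to narrow limits, because $\pi\mapsto\int f\,d\sigma_i$ is lower semicontinuous for bounded continuous $f\ge0$. Any limit point of a minimizing sequence is thus a minimizer.
\end{proof}

The next two lemmas adapt standard tools of OMT, see \cite{mccann,gangbo}. The first also accounts for unused capacity; a related condition for pivot measures is \cite[Corollary 3.2]{buttazzo}.

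\begin{lemma}[Monotonicity]\label{lem:exchange}
Let $\pi$ be a minimizer and let $F_i=\Supp(\kappa_i-\sigma_i)\subset E_i$. Take $\omega_1,\dots,\omega_k\in\Supp(\pi)$. Replace any number of their toll events, each by an event in the set $F_i$ of the same toll. Regroup the resulting events, using each once, into itineraries $\omega_1',\dots,\omega_k'$. Then $\sum_l C(\omega_l)\le\sum_l C(\omega_l')$.
\end{lemma}

\begin{proof}
Suppose that the total cost strictly decreases. By continuity, the same operation still produces itineraries, and still decreases the cost, when the $\omega_l$ and the replacing events vary in small neighborhoods. Draw them independently from the normalized restrictions of $\pi$ and of $\kappa_i-\sigma_i$ to these neighborhoods. For small $\varepsilon>0$, the measure $\pi+\varepsilon\sum_l(\Law\omega_l'-\Law\omega_l)$ is nonnegative and admissible, and it costs less than $\pi$.
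\end{proof}

In particular, let $(e_l,f_l)$, $l=1,\dots,k$, be legs of itineraries in $\Supp(\pi)$ that all start at one station, or all end at one station. Permuting the tails of the itineraries cyclically gives
\begin{equation}\label{eq:cyclic}
\sum_l c(e_l,f_l)\le\sum_l c(e_l,f_{l+1}),\qquad f_{k+1}=f_1.
\end{equation}
We call a set of legs \emph{monotone} if \eqref{eq:cyclic} holds for any two of them.

Suppose further that these legs are in progress throughout $[s,s']$, with positions $w_l$ at time $s$ and $w_l'$ at time $s'>s$. We can bound $c(e_l,f_{l+1})$ by the cost of following leg $l$ until $s$, moving straight to $w'_{l+1}$, and following leg $l+1$ after $s'$. This yields
\begin{equation}\label{eq:window}
\sum_l\|w_l'-w_l\|^2\le\sum_l\|w_{l+1}'-w_l\|^2.
\end{equation}
For $k=2$ it reads $(w_1-w_2)\cdot(w_1'-w_2')\ge0$.

By a \emph{Lipschitz hypersurface} we mean the graph of a Lipschitz function over a hyperplane; for $n=1$ this is a point. A measure on $\R^n$ is \emph{regular} if it vanishes on all Lipschitz hypersurfaces.

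\begin{lemma}[No splitting]\label{lem:split}
Let $M\subset\R\times\R^n$ be an $n$-dimensional $C^1$ submanifold, and let $\Gamma$ be a monotone set of legs that start on $M$. There is a set $Z\subset M$, a countable union of pieces of Lipschitz hypersurfaces in charts, with the following property. For $e\notin Z$, the restriction to $T_eM$ of the covector
\begin{equation}\label{eq:covector}
\|v\|^2dt-2v\cdot dz
\end{equation}
is the same for the velocities $v$ of all legs of $\Gamma$ that start at $e$. The same holds for legs that end on $M$.
\end{lemma}

\begin{proof}
The covector \eqref{eq:covector} is the differential of $c(\cdot,f)$ at $e$. Work in one of countably many charts, and suppose that $(e,f_1),(e,f_2)\in\Gamma$ give different gradients. Choose rational vectors $q_1\ne q_2$ and a rational ball $B\ni e$ on which $c(\cdot,f_1)$ and $c(\cdot,f_2)$ are finite and
\[
\|\nabla c(\cdot,f_k)-q_k\|\le\tfrac14\|q_1-q_2\|,\qquad k=1,2.
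\]
Let $e'$, with legs $(e',f_1'),(e',f_2')$, be another point with the same data $(B,q_1,q_2)$. Monotonicity of $(e,f_1)$ and $(e',f_2')$ gives
\[
c(e',f_2')-c(e,f_2')\le c(e',f_1)-c(e,f_1).
\]
By the mean value theorem, and by symmetry in $e$ and $e'$,
\[
|(q_2-q_1)\cdot(e'-e)|\le\tfrac12\|q_2-q_1\|\,\|e'-e\|.
\]
So the points with given data lie on a Lipschitz graph over $(q_2-q_1)^\perp$, and there are countably many data. Reversing time proves the last statement.
\end{proof}

For $M=\{0\}\times\R^n$, the lemma says that the velocity is a function of the origin outside $Z$. It does not say where on the resulting ray the leg ends, and the ray may meet the toll many times. The next lemma deals with this. When $F=\emptyset$ it is a version of the graph--antigraph argument described in \cite{ahmad}. Here and below we use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

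\begin{lemma}[Stopping]\label{lem:stop}
Let $\Gamma$ be a monotone set of legs $(x,e)$ that start at time $0$, and let $F$ be a set of events. Assume that both are countable unions of compact sets. For a leg that ends at time $t$, let $\tilde e$ be its event at time
\[
\tilde t=\inf\big(\{s\in(0,t]:(s,X_s)\in F\}\cup\{t\}\big).
\]
Let $\alpha^a,\alpha^b$ be probability measures on $\Gamma$ that have the same regular $x$-marginal, and whose $e$-marginals agree outside $F$. Then $(x,\tilde e)$ has the same law under $\alpha^a$ and $\alpha^b$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, after discarding a Borel null set of origins, all legs from $x$ have the same velocity $v(x)$. Let $b(x)$ be the supremum of their end times, and put
\[
\tau(x)=\inf\{s>0:(s,x+sv(x))\in F\},\qquad\theta=\min(b,\tau),
\]
with $\inf\emptyset=\infty$. These functions are Borel, because projections of countable unions of compact sets are again such unions. Let $G\subset\Gamma$ be the set of legs whose end time satisfies $t<\theta(x)$.

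If $(x,e)\in G$, then $e\notin F$, and $e$ is interior to some leg $(x,f)\in\Gamma$. Let $(x',e)$ be any leg of $\Gamma$ with the same end. Monotonicity and the identity $c(x,f)=c(x,e)+c(e,f)$ give
\[
c(x',e)+c(e,f)\le c(x',f).
\]
By the equality case of \eqref{eq:triangle}, this leg has velocity $v(x)$, so $x'=x$. Thus $G$ projects injectively onto a Borel set $A$ of events disjoint from $F$, and $G$ contains every leg that ends in $A$. The $e$-marginals agree on $A$, and hence $\alpha^a|_G=\alpha^b|_G$.

It follows that the restrictions of $\alpha^a$ and $\alpha^b$ to $\Gamma\setminus G$ have the same $x$-marginal. On that set $\theta(x)\le t\le b(x)$, so $\tilde t=\min(t,\tau(x))=\theta(x)$. Therefore $\tilde e$ is a function of $x$ there, and the claim follows.
\end{proof}

We can now prove the first main result. It makes no assumption on the dimension, smoothness or position of the toll.

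\begin{proposition}[Uniqueness of the flow]\label{prop:flow}
Let $\mu$ and $\nu$ be regular, and let $\kappa$ be any finite measure for which Problem~\ref{prob:one} is feasible. Then, for every $s\in[0,t_f)$, the joint law of position and velocity $(X_s,\dot X_s)$ is the same under all minimizers.
\end{proposition}

\begin{proof}
Let $\pi^a,\pi^b$ be minimizers, let $\pi$ be their average, and put $F=\Supp(\kappa-\sigma)$. The nonnegative measures $\kappa-\sigma^a$ and $\kappa-\sigma^b$ have average $\kappa-\sigma$, so $\sigma^a=\sigma^b=\kappa$ outside $F$. Apply Lemma~\ref{lem:stop} to the first legs of the itineraries in $\Supp(\pi)$. It shows that $(x,\tilde e)$ has the same law under $\pi^a$ and $\pi^b$.

We claim that $(x,\tilde e,y)$ describes the same trajectory as $(x,e,y)\in\Supp(\pi)$. If $\tilde e\ne e$, there are events $g\in F$ interior to the leg $(x,e)$ and arbitrarily close, or equal, to $\tilde e$. Lemma~\ref{lem:exchange} gives $C(x,e,y)\le C(x,g,y)$, that is,
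\[
c(g,e)+c(e,y)\le c(g,y).
\]
By \eqref{eq:triangle} the velocity does not change at $e$. This proves the claim, and shows that $C(x,g,y)=C(x,e,y)$.

Next take $(x,e,y)$ and $(x',e',y')$ in $\Supp(\pi)$. Choose $g$ as above if $\tilde e\ne e$, and $g=e$ otherwise. Choose $g'$ likewise. Lemma~\ref{lem:exchange}, applied with the new itineraries $(x,g,y')$ and $(x',g',y)$, gives
\[
c(g,y)+c(g',y')\le c(g,y')+c(g',y).
\]
Letting $g\to\tilde e$ and $g'\to\tilde e'$, we find that the legs $(\tilde e,y)$ form a monotone set. So does their closure among legs that start at a time in $[0,t_f)$ and end at $t_f$. The laws of $(\tilde e,y)$ under $\pi^a$ and $\pi^b$ have the same $\tilde e$-marginal and the same regular $y$-marginal. Lemma~\ref{lem:stop}, with time reversed and $F=\emptyset$, shows that they are equal.

Finally, $(X_s,\dot X_s)$ is a function of $(x,\tilde e)$ on $\{\tilde t>s\}$, and a function of $(\tilde e,y)$ on $\{\tilde t\le s\}$. Its law is therefore the same under $\pi^a$ and $\pi^b$.
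\end{proof}

\section{Transport through networks of surface tolls}\label{sec:network}

We turn to uniqueness of the plan in Problem~\ref{prob:net}, and now allow singular marginals. The assumptions on the network are the following.
\begin{itemize}
\item[(H1)] \emph{Surface tolls.} Each toll $S_i$ is an embedded $C^1$ hypersurface with a chosen unit normal $\nn_i$. Its capacity is $\kappa_i=r_i(t,z)\,dt\,\mathcal H^{n-1}(dz)$, with $r_i\ge0$ integrable.
\item[(H2)] \emph{Transversality.} Let $i\to j$ be an edge, $z\in S_i$ and $z'\in S_j$. Then $(z'-z)\cdot\nn_i(z)>0$ if $i$ is a toll, and $(z'-z)\cdot\nn_j(z')>0$ if $j$ is a toll.
\item[(H3)] \emph{Visibility.} Let $j,k$ be both successors, or both predecessors, of a station $i$, with $j$ a toll. If $z\in S_i$, $z''\in S_k$, and $z'\in S_j$ lies on the segment $[z,z'']$, then $k=j$ and $z''=z'$.
\end{itemize}
The tolls need not be closed, bounded or connected, and the graph may have cycles. Examples are given in Section~\ref{sec:cases}.

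Call a Borel set \emph{line-null} if it meets every straight line in a set of zero length. Call a measure \emph{unruled} if its restriction to each Lipschitz hypersurface is concentrated on a line-null set. Regular measures, discrete measures and measures on strictly convex surfaces are unruled, and so are their mixtures. Every measure on $\R$ is unruled.

We will use the following theorem of Caravenna and Daneri \cite{caravenna}. If $u:\R^n\to\R$ is convex, then almost every conditional measure of Lebesgue measure on the faces $\{\nabla u=y\}$ is equivalent to the Hausdorff measure of the face, in the dimension of that face. In particular:
\begin{itemize}
\item[(CD)] If $w$ has an absolutely continuous law, then its conditional law given $\nabla u(w)$ is almost surely absolutely continuous with respect to the Lebesgue measure of some affine subspace, which may be a single point.
\end{itemize}

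\begin{proposition}[Uniqueness of the plan]\label{prop:plan}
Let Problem~\ref{prob:net} be feasible and satisfy {\rm(H1)--(H3)}.
\begin{enumerate}
\item[(i)] There are Borel maps $T_i:E_i\to\Omega$, common to all minimizers, such that almost every itinerary $\omega$ satisfies $\omega=T_i(e)$ for each of its events $e$ at toll $i$.
\item[(ii)] If $\mu$ is regular, the minimizer is unique and equals $T_\sharp\mu$ for a Borel map $T:\R^n\to\Omega$.
\end{enumerate}
Suppose in addition that no edge joins a source directly to a sink. Then:
\begin{enumerate}
\item[(iii)] Under every minimizer, $X_s$ has an absolutely continuous law for all $0<s<t_f$.
\item[(iv)] The minimizer is unique if at least one of $\mu,\nu$ is unruled.
\item[(v)] For $n=2$, the minimizer is unique unless there are perpendicular lines $L,L'$ such that both $\mu|_L$ and $\nu|_{L'}$ have a nonzero part that is absolutely continuous with respect to length.
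\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: proof of (i) and (ii).}
For each set in a countable base of $\Omega$ that is charged by some minimizer, pick such a minimizer. Mixing these with positive weights gives a minimizer whose support $\Omega^*$ contains the supports of all minimizers.

A leg along an edge of the graph is determined by its first event and its velocity. Indeed, suppose that $(e,f)$ and $(e,f')$ have the same velocity, with $f$ no later than $f'$. If $f$ is at a sink, then $f=f'$ because sinks are disjoint. If $f$ is at a toll, then (H3) shows that $f$ and $f'$ have the same station and place. The velocity is nonzero by (H2), so the times agree too. Likewise, a leg is determined by its last event and its velocity.

Apply Lemma~\ref{lem:split}, with $M=E_i$, to the legs of $\Omega^*$ that leave toll $i$, and to those that enter it. The exceptional sets are $\kappa_i$-null by (H1). The restriction of \eqref{eq:covector} to $T_eE_i$ determines $\|v\|$ and the component of $v$ tangent to $S_i$. Since $v\cdot\nn_i>0$, it determines $v$.

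Let $\Omega^\circ\subset\Omega^*$ be the Borel set of itineraries that avoid all these exceptional sets. It has full measure under every minimizer. Proceeding leg by leg in both directions, we see that two itineraries in $\Omega^\circ$ that share a toll event coincide. This proves (i).

At the sources, Lemma~\ref{lem:split} gives a countable union $Z$ of Lipschitz hypersurfaces outside which $x$ determines the first velocity. So an itinerary in $\Omega^\circ$ with $x\notin Z$ is a Borel function $T(x)$ of its origin, and
\begin{equation}\label{eq:offZ}
\pi|_{\{x\notin Z\}}=T_\sharp\big(\mu|_{\R^n\setminus Z}\big)\quad\text{for every minimizer }\pi.
\end{equation}
This proves (ii). From now on, no edge joins a source to a sink.

\emph{Step 2: proof of (iii).}
The argument is a form of the Monge--Mather shortening principle \cite[Chapter 8]{villani}. Fix $s$. Almost surely $s$ is not a crossing time, so it is interior to a leg, and this leg has an end $e=(t,z)$ at some toll $i$.

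Fix an edge, such an end of it, and a rational $\delta>0$. Consider the legs of $\Omega^*$ along this edge that are in progress throughout $[s-\delta,s+\delta]$. If two of them have positions $w,w'$ at time $s$ and velocities $v,v'$, then \eqref{eq:window} gives
\[
\delta\|v-v'\|\le\|w-w'\|.
\]
The map $(t,z,v)\mapsto(w,v)=(z+(s-t)v,v)$ on $E_i\times\R^n$ is a local $C^1$ diffeomorphism wherever $v\cdot\nn_i(z)\ne0$. Hence the legs fall into countably many classes, on each of which $e$ is a Lipschitz function of $w$. Such a function sends a Lebesgue-null set $N\subset\R^n$ to an $\mathcal H^n$-null subset of $E_i$, which is $\kappa_i$-null. As $\sigma_i\le\kappa_i$, it follows that $\pi(X_s\in N)=0$.

\emph{Step 3: minimizers differ only on straight trajectories.}
Let $\pi^a\ne\pi^b$ be minimizers with average $\pi$. Write
\[
\pi^a=(1+h)\pi,\qquad\pi^b=(1-h)\pi,\qquad\eta=|h|\pi\ne0,
\]
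with $|h|\le1$. By (i), the crossing measures of $\pi^a$ and $\pi^b$ are $(1\pm h\circ T_i)\sigma_i$. Both are at most $\kappa_i$, so the crossing measure of $\eta$ satisfies
\[
|h\circ T_i|\,\sigma_i\le\kappa_i-\sigma_i.
\]
Thus, for $\eta$-almost every itinerary, each toll event $e$ lies in the corresponding set $F_i$. By (H1) we may assume that it is a Lebesgue density point of $F_i$ in $E_i$.

Let $e^-,e^+$ be the events before and after $e$. By Lemma~\ref{lem:exchange}, the function $g\mapsto c(e^-,g)+c(g,e^+)$ attains its minimum over $F_i$ at $e$. It is $C^1$ near $e$. Its differential on $T_eE_i$ must vanish, since otherwise $F_i$ would miss an open cone at $e$. So the incoming and outgoing velocities give the same restriction of \eqref{eq:covector}, and they are equal as in Step 1. (For regular densities on $\R$, compare \cite[Proposition 5.2]{toll}.)

Hence $\eta$-almost every itinerary is \emph{straight}, meaning that $X_s=x+(s/t_f)(y-x)$. By Step 1, a straight itinerary is determined by $(x,y)$.

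\emph{Step 4: proof of (iv).}
Let $\mu'\le\mu$ and $\nu'\le\nu$ be the marginals of $\eta$. By \eqref{eq:offZ}, $\mu'$ is concentrated on $Z$. We show that $\mu'(N)=0$ for every line-null set $N$.

Let $\eta_y$ be the conditional probabilities of $\eta$ given $y$. The measure $\operatorname{sign}(h)\eta=\frac12(\pi^a-\pi^b)$ has zero $y$-marginal. So for $\nu'$-almost every $y$, the function $\operatorname{sign}(h)$ takes the values $\pm1$ with $\eta_y$-mean zero. In particular $\eta_y$ is not a Dirac mass.

Fix a sink. For $m\ge2$ put $s_m=t_f(1-1/m)$. Let $G_m$ be the set of straight itineraries in $\Supp(\pi)$ that end in this sink, have $\|y\|\le m$, and start their last leg before $s_m$. These sets increase, and their union contains $\eta$-almost every itinerary that ends in the sink.

By \eqref{eq:window}, the pairs $(X_{s_m},y)$ coming from $G_m$ are cyclically monotone. Rockafellar's construction \cite[Theorem 24.8]{rockafellar} gives a convex function $u$ with $y\in\partial u(X_{s_m})$ on $G_m$. It is finite everywhere, being a proper supremum of affine functions with slopes of norm at most $m$. By (iii), $y=\nabla u(X_{s_m})$ almost everywhere on $G_m$. Moreover,
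\[
x=y+m\,(X_{s_m}-y)\quad\text{on }G_m.
\]
By (CD), for $\nu'$-almost every $y$ in the sink, the $x$-marginal of $\eta_y|_{G_m}$ is therefore absolutely continuous on an affine subspace $A_{y,m}$.

For all large $m$, depending on $y$, the measure $\eta_y|_{G_m}$ is not concentrated on one itinerary, and so $\dim A_{y,m}\ge1$. By Fubini's theorem, a line-null set is null in every affine subspace of positive dimension. Thus $\eta_y(G_m\cap\{x\in N\})=0$ for large $m$. Letting $m\to\infty$, integrating in $y$ and summing over the sinks gives $\mu'(N)=0$.

If $\mu$ were unruled, then $\mu|_Z$ would be concentrated on a line-null set, forcing $\mu'=0$. So $\mu$ is not unruled. The hypotheses are invariant under reversing time, edges and normals. Hence the same conclusions hold for $\nu'$ and $\nu$, which proves (iv).

\emph{Step 5: proof of (v).}
Let $n=2$ and keep the notation above. Only countably many lines meet a given Lipschitz curve in positive length, and removing them from the curve leaves a line-null set. A subset of zero length of a line is also line-null. By Step 4, each of $\mu'$ and $\nu'$ is therefore concentrated on countably many lines, and is absolutely continuous on each of them.

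Choose lines $L,L'$, a source, and a time $s=\theta t_f$ with $0<\theta<1$, such that the following set $G$ has $\eta(G)>0$. It consists of the straight itineraries in $\Supp(\pi)$ that start in this source, have $(x,y)\in L\times L'$, and finish their first leg after $s$.

By (iii), the affine map $(x,y)\mapsto X_s$ from $L\times L'$ to $\R^2$ sends the pairs coming from $G$ onto a set of positive area. So these pairs form a set of positive area in $L\times L'$. By \eqref{eq:window} on $[0,s]$, the difference $(\Delta x,\Delta y)$ of any two of them satisfies
\[
(1-\theta)\|\Delta x\|^2+\theta\,\Delta x\cdot\Delta y\ge0.
\]
If $L$ and $L'$ were not perpendicular, this would exclude a nonempty open cone of differences. That is impossible at a density point.
\end{proof}

\begin{remark}[Point toll]
For one source, one toll and one sink in series, (i) reads $\pi=(T^\X,\mathrm{Id},T^\Y)_\sharp\sigma$. Take $n=1$ and the stations $(-\infty,0)$, $\{0\}$, $(0,\infty)$. Then (iv) gives uniqueness for all marginals, and \eqref{eq:cyclic} shows that $T^\X$ and $T^\Y$ are non-increasing. This recovers \cite[Proposition 2]{source}. When both marginals have atoms, the maps alone need not determine $\sigma$; it is Steps 3 and 4 that determine it.
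\end{remark}

\section{Case studies: scope and sharpness of the hypotheses}\label{sec:cases}

Our first example is a series of curved tolls. Suppose that each is the graph, over an open subset of $\R^{n-1}$, of a $k$-Lipschitz $C^1$ function. Suppose also that every vector $(p,p_n)\in\R^{n-1}\times\R$ from one station to the next satisfies $p_n>k\|p\|$. Then (H2) holds with the upward normals. Condition (H3) holds because so steep a line meets each graph at most once. For $k=0$ this covers any number of parallel flat tolls placed in order between $\mu$ and $\nu$.

Our second example is a building with doors. Let the rooms be finitely many convex polytopes that meet face to face, and let $\mu,\nu$ be carried by their interiors. The interior of each room serves as a source and as a sink. The relative interior of each shared facet gives two tolls, one for each direction, with rate bounds that vanish off the doors. Within a room, join the source and each entrance to the sink and to each exit, except that an entrance is not joined to the exit through the same facet. Convexity gives (H2) and (H3). If the problem is feasible and $\mu$ is regular, Proposition~\ref{prop:plan}(ii) shows that the origin of almost every particle determines its doors, its crossing times and its destination.

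Our third example shows the limits of both uniqueness results. Let $n=1$, $t_f=1$, and let $\mu$ be uniform on $[-3,-2]$.
\begin{itemize}
\item Let $\nu$ be uniform on $[2,3]$ and $\kappa=5\,dt\otimes(\delta_{-1}+\delta_1)$. Translation at speed $5$ is optimal, and the particles may be counted at either point. So Proposition~\ref{prop:flow} cannot assert uniqueness of the plan, and (H3) cannot be dropped from Proposition~\ref{prop:plan}.
\item Let $\nu=\frac12(\delta_{-1}+\delta_1)$ and $\kappa=2\,dt\otimes\delta_0$. The cost does not depend on the sign of $y$. The half of the mass that crosses first may thus be sent to either atom, and the two flows differ. So Proposition~\ref{prop:flow} fails if only one marginal is regular, and (H2) cannot be dropped from Proposition~\ref{prop:plan}.
\end{itemize}

Our fourth example shows that, for every $n\ge2$, some condition on the marginals is needed even for a flat toll with constant rate. Let $\mu$ be uniform on a segment, and $\nu$ uniform on an $(n-1)$-dimensional cube perpendicular to it. Place them strictly on opposite sides of a hyperplane, and let the toll be a large open disc in that hyperplane. All couplings give the same value of $\int\|x-y\|^2$. By \eqref{eq:triangle}, every admissible plan with straight trajectories is therefore optimal. With $t_f=1$, a straight trajectory crosses at the event $(t,z)$ with
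\begin{equation}\label{eq:cross}
z=(1-t)x+ty.
\end{equation}
Projecting \eqref{eq:cross} onto the directions of the segment and of the cube expresses $(x,y)$ as a smooth function of $(t,z)$. So the coupling $\mu\otimes\nu$ has a bounded crossing density. For a large constant $r$, each of the infinitely many couplings bounded by $2\,\mu\otimes\nu$ gives a minimizer.

In the plane, this example can be embedded into any compactly supported $\mu$ that has an absolutely continuous part on a line. The difficulty is that the rest of $\mu$ is arbitrary; it may, for instance, have a dense set of atoms on the same line. The result is an analogue, for tolls, of Gigli's converse to the Brenier--McCann theorem \cite{gigli}.

\begin{proposition}[Sharpness in the plane]\label{prop:sharp}
Let $n=2$. Let the source, the toll and the sink be the open lower half-plane, the horizontal axis and the open upper half-plane, in series. For $\mu$ with compact support in the source, the following are equivalent.
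\begin{enumerate}
\item[(a)] The minimizer is unique for every $\nu$ on the sink and every integrable rate bound $r(t,z)$ for which the problem is feasible.
\item[(b)] On every straight line, $\mu$ is singular with respect to length.
\end{enumerate}
\end{proposition}

By the first lines of Step 5, condition (b) says exactly that $\mu$ is unruled.

\begin{proof}
Proposition~\ref{prop:plan}(v) shows that (b) implies (a). Suppose that (b) fails, and rescale time so that $t_f=1$. We write toll events as $e=(t,z)$ with $z\in\R$, and denote by $e(x,y)$ the crossing event of the straight trajectory from $x$ to $y$.

\emph{Step 1: the target.}
There are a line $L=\{\ell=0\}$, with $\ell(x)=a\cdot x-b$ and $\|a\|=1$, and a compact set $K\subset L\cap\Supp(\mu)$ such that $\mu|_K$ is nonzero and absolutely continuous with respect to length. Put $D=\Supp(\mu)$ and $D_\pm=D\cap\{\pm\ell\ge0\}$. Write $\mu=\mu|_K+\mu_++\mu_-$, with $\mu_\pm$ concentrated on $D_\pm\setminus K$.

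Choose $y_0$ so that $y_s=y_0+sa$ lies in the sink for $|s|\le2$. Put $J=\{y_s:|s|\le1\}$, $y_\pm=y_{\pm2}$ and $Y=J\cup\{y_+,y_-\}$. With $\nu_J$ the uniform probability on $J$, let
\[
\nu=\mu(K)\,\nu_J+\mu_+(D)\,\delta_{y_+}+\mu_-(D)\,\delta_{y_-}.
\]
Define $\phi_0(x)=\|x-y_0\|^2-4|\ell(x)|$ and $\psi_0(y_s)=s^2+2s\ell(y_0)$. Then
\begin{equation}\label{eq:dual}
c(x,e)+c(e,y_s)-\phi_0(x)-\psi_0(y_s)\ \ge\ 4|\ell(x)|-2s\ell(x)\ \ge\ 0.
\end{equation}
The first inequality is an equality exactly when $e=e(x,y_s)$. The second is an equality on $K\times J$ and on $D_\pm\times\{y_\pm\}$. Let $(x,y)$ lie in one of these three compact sets, and let $e=e(x,y)$. It follows that $x$ minimizes $c(\cdot,e)-\phi_0$ on $D$, and that $y$ is the \emph{only} minimizer of $c(e,\cdot)-\psi_0$ on $Y$.

\emph{Step 2: spreading $\mu_\pm$ over the toll.}
Use the coordinates $\hat x=(x_1,\|x\|^2)$ and $\hat e=(2z/t,-1/t)$, in which
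\[
c(x,e)=z^2/t-\hat x\cdot\hat e.
\]
The source becomes the convex set $\{\hat x_2>\hat x_1^2\}$. Fix an open convex set $Q$ that contains $\hat D$ and has compact closure in it. Put
\[
U_\pm(\hat x)=\psi_0(y_\pm)-\|x-y_\pm\|^2=\psi_0(y_\pm)+\max_e\big(\hat x\cdot\hat e-z^2/t-c(e,y_\pm)\big).
\]
Then $-\phi_0=\max(U_+,U_-)$, with $-\phi_0=U_\pm$ on $D_\pm$, and $\nabla U_\pm(\hat x)=\hat e(x,y_\pm)$. Each $U_\pm$ is an affine function minus a positive multiple of $(\hat x_2-\hat x_1^2)^{1/2}$. Its Hessian is thus uniformly positive definite on $Q$.

The Monge--Amp\`ere measure of a convex function $V$ is $\mathrm{MA}_V(B)=|\partial V(B)|$. It is the image of Lebesgue measure under the almost everywhere defined inverse of $\partial V$, and $\mathrm{MA}_{V+W}\ge\mathrm{MA}_V$ for convex $W$ \cite[Chapter 2]{figalli}. Let $u$ be the Legendre transform of the Brenier potential from Lebesgue measure on the unit square to $\hat\mu$, the image of $\mu$ in the new coordinates. Then $u$ is convex and Lipschitz, and $\mathrm{MA}_u=\hat\mu$. Add a constant so that $u\ge0$ on $Q$.

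Let $\chi\ge0$ be a smooth function with zero set $\hat K$, and put $V_\pm=U_\pm+\varepsilon\chi u$. The difference $D^2(\chi u)-\chi D^2u$ is bounded on $Q$. So, for small $\varepsilon>0$,
\[
D^2V_\pm\ge\varepsilon\chi D^2u\quad\text{on }Q
\]
in the sense of distributions. Hence $V_\pm$ is convex. On any ball in $Q$ where $\chi\ge\beta>0$, the function $V_\pm-\varepsilon\beta u$ is convex too, so $\mathrm{MA}_{V_\pm}\ge(\varepsilon\beta)^2\hat\mu$ there. Since $\mu_\pm(K)=0$, we get $\hat\mu_\pm\ll\mathrm{MA}_{V_\pm}$.

Weight Lebesgue measure on $\partial V_\pm(Q)$ by the density $d\hat\mu_\pm/d\mathrm{MA}_{V_\pm}$ composed with $(\partial V_\pm)^{-1}$. This yields a coupling $\alpha_\pm(dx,de)$ of $\mu_\pm$ with an absolutely continuous measure $\sigma_\pm$, under which $\hat e\in\partial V_\pm(\hat x)$. As $\chi u$ is Lipschitz on $Q$, we have $\hat e=\hat e(x,y_\pm)+O(\varepsilon)$ uniformly. In particular $0<t<1$ for small $\varepsilon$.

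\emph{Step 3: potentials.}
Let $\phi=\phi_0-\varepsilon\chi u=-\max(V_+,V_-)$. Let $\psi=\psi_0$ on $J$ and $\psi(y_\pm)=\psi_0(y_\pm)+\delta$. Define
\[
P(e)=\min_{x\in D}\big(c(x,e)-\phi(x)\big)+\min_{y\in Y}\big(c(e,y)-\psi(y)\big).
\]
We fix $\delta>0$ small and then $\varepsilon>0$ small, so that the following two statements hold.

First, if $(x,y)\in K\times J$ and $e=e(x,y)$, the minima are attained at $x$ and $y$, and $P(e)=0$. For $x$, this holds because $\phi\le\phi_0$ with equality on $K$. For $y$, Step 1 and compactness show that $c(e,\cdot)-\psi_0$ exceeds its minimum at $y_\pm$ by a uniform gap, and we take $\delta$ below that gap.

Second, for $\alpha_\pm$-almost every $(x,e)$, the minima are attained at $x$ and $y_\pm$, and $P(e)<0$. For $x$, this holds because $\hat e\in\partial V_\pm(\hat x)$, and $-\phi\ge V_\pm$ with equality at $x$. For $y_\pm$, Step 1 gives a uniform gap over the compact set $Y\setminus\{y_\pm\}$ at the event $e(x,y_\pm)$. The gap survives an $O(\varepsilon)$ change of the event, and adding $\delta$ does not reduce it. The equality case of \eqref{eq:dual} then gives $P(e)=-\delta+O(\varepsilon)<0$.

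\emph{Step 4: the capacity.}
Let $\lambda=\mu|_K\otimes\nu_J$, and let $\sigma_0$ be its image under $e(x,y)$. As in \eqref{eq:cross}, $(x,y)$ is a smooth function of this event, so $\sigma_0$ is absolutely continuous. Take
\[
\kappa=2\sigma_0+\sigma_++\sigma_-,
\]
which has an integrable density $r(t,z)$. By Step 3, $P\le0$ holds $\kappa$-almost everywhere. Every admissible plan therefore satisfies
\[
\int C\,d\pi-\int\phi\,d\mu-\int\psi\,d\nu\ \ge\ \int P\,d\sigma\ \ge\ \int P\,d\kappa.
\]
Now let $\lambda'\le2\lambda$ have the same marginals as $\lambda$. Move $\lambda'$ along straight trajectories, and move $\mu_\pm$ according to $\alpha_\pm\otimes\delta_{y_\pm}$. This plan is admissible, and by Step 3 it attains equality in both inequalities. There are infinitely many such $\lambda'$, so (a) fails.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The two uniqueness results trade assumptions on the toll against assumptions on the marginals. When both marginals are regular, the flow through one toll is unique whatever the toll looks like. When the tolls satisfy (H1)--(H3) and cannot be bypassed, the rate bounds spread the mass into a density at all intermediate times. The plan is then unique even for discrete marginals, for which classical OMT can have many solutions.

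Two questions remain open. For $n\ge3$ we have shown that being unruled suffices for uniqueness, but not that it is necessary in the sense of Proposition~\ref{prop:sharp}. Also, although Proposition~\ref{prop:flow} allows the toll to fill a solid region, Problem~\ref{prob:one} counts each particle only once. A bound on the flux at every point along a trajectory, the distributed setting proposed at the end of \cite{source}, is not covered here.

\begin{thebibliography}{99}

\bibitem{ahmad}
N.~Ahmad, H.~K. Kim and R.~J. McCann.
Optimal transportation, topology and uniqueness.
\emph{Bull. Math. Sci.} 1, 2011. arXiv:1008.4419.

\bibitem{buttazzo}
G.~Buttazzo, G.~Carlier and K.~Eichinger.
Wasserstein interpolation with constraints and application to a parking problem.
arXiv:2207.14261, 2022.

\bibitem{caravenna}
L.~Caravenna and S.~Daneri.
The disintegration of the Lebesgue measure on the faces of a convex function.
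\emph{J. Funct. Anal.} 258:3604--3661, 2010.

\bibitem{djk}
A.~Dong, K.~H. Johansson and J.~Karlsson.
Temporally flexible transport scheduling on networks with departure-arrival constriction and nodal capacity limits.
arXiv:2602.14652, 2026.

\bibitem{source}
A.~Dong, A.~Stephanovitch and T.~T. Georgiou.
Monge-Kantorovich optimal transport through constrictions and flow-rate constraints.
arXiv:2212.14509, 2022.

\bibitem{figalli}
A.~Figalli.
\emph{The Monge--Amp\`ere Equation and Its Applications}.
European Mathematical Society, 2017.

\bibitem{gangbo}
W.~Gangbo and R.~J. McCann.
The geometry of optimal transportation.
\emph{Acta Math.} 177:113--161, 1996.

\bibitem{gigli}
N.~Gigli.
On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$.
\emph{Methods Appl. Anal.} 18:127--158, 2011.

\bibitem{gladbach}
P.~Gladbach and E.~Kopfer.
Limits of density-constrained optimal transport.
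arXiv:1903.12104, 2019.

\bibitem{korman}
J.~Korman and R.~J. McCann.
Optimal transportation with capacity constraints.
\emph{Trans. Amer. Math. Soc.} 367, 2015. arXiv:1201.6404.

\bibitem{mccann}
R.~J. McCann.
Existence and uniqueness of monotone measure-preserving maps.
\emph{Duke Math. J.} 80:309--323, 1995.

\bibitem{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{toll}
A.~Stephanovitch, A.~Dong and T.~T. Georgiou.
Optimal transport through a toll station.
arXiv:2208.03587, 2022.

\bibitem{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}

\end{document}
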